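# Public Iterates without Extra Leakage in Multiparty Minimax Training with Well-Conditioned Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Training inside multiparty computation (MPC) reveals only the final model, but sends every record through secure arithmetic. Publishing intermediate models allows gradients to be computed in the clear, but normally leaks more. We show that both benefits are available at once for well-conditioned analytic losses.

In our protocol, the data holders compute full gradients in the clear at public iterates. Up to negligible statistical error, all these iterates can be generated from the final model alone. The final model is the equilibrium of the full dataset, for both players, plus Gaussian noise of arbitrarily small scale $\sigma$. The number of records used in secure gradient computations is polynomial in the conditioning. It is only polylogarithmic in the dataset size, in $1/\sigma$, and in the inverse security error. Security holds against one of two semi-honest servers, or against any coalition of semi-honest holders.

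For strongly convex-concave problems, including regularized logistic regression, the protocol finds its own starting point. Nonconvex problems such as GANs need a secret starting point near a nondegenerate equilibrium. In a black-box model, we prove that the quadratic dependence on our main condition number is optimal. We also prove that polylogarithmic cost is impossible in general if the loss is only finitely smooth, or if the discriminator must stay secret.

**Keywords:** secure machine learning, minimax training, multiparty computation, private approximation

## 1 Introduction

**Background.** Nguyen, Ren, Nie and Trieu [1] asked how much of GAN training can be moved out of MPC. They publish the generator at every iteration, hide all or part of the discriminator, and report speedups of 2 to 16 times. The price is a weaker guarantee, which addresses reconstruction but not, for example, membership inference. Every training record also still passes through secure layers. We ask for the strongest form of their goal:

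*How much of training must run inside MPC if the public part is to reveal nothing beyond the final model?*

**Problem formulation.** Records $X=(x_1,\dots,x_n)$ are split among $H$ holders, whose dataset sizes are public. The model is $w=(\theta_G,\theta_D)\in\mathbb R^d$. For a loss $\ell$, put

$$f_i(w)=\big(\nabla_{\theta_G}\ell(w;x_i),\,-\nabla_{\theta_D}\ell(w;x_i)\big),\qquad F=\frac1n\sum_i f_i .$$

Training seeks an equilibrium $w^*$, that is, a zero of $F$. For a GAN, a record is a real sample together with a latent vector. Minimization is the case without $\theta_D$.

*Training protocol:* Two servers use MPC to emulate a trusted machine with secret memory, called the *core*. Holders can send secret inputs to the core, and the core can publish values. We treat the core as an ideal functionality with exact arithmetic and sampling. Finite precision is discussed in Section 4.4.

*Threat model:* The adversary is semi-honest and computationally unbounded. It controls either one server or any set of holders.

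**Definition 1.1.** A protocol is *$\varepsilon$-secure at scale $\sigma$* if every such adversary has a simulator with the following property. The pair (adversary's view, output) is within total variation distance $\varepsilon$ of

$$\big(\mathrm{Sim}(\text{adversary's records},Y),\,Y\big),\qquad Y\sim\mathcal N(w^*,\sigma^2I).$$

*Conditioning:* Fix public parameters $\mu,L,M,B,\delta>0$.

**Definition 1.2.** For $u\in\mathbb R^d$, the pair $(X,u)$ is *regular* if $F$ has a zero $w^*$ with $\|u-w^*\|\le\delta$ such that the following hold for all $i$.

- **(R1)** All singular values of $DF(w^*)$ are at least $\mu$. Also $\|Df_i(w^*)\|\le L$ and $\|f_i(w^*)\|\le B$.
- **(R2)** The map $f_i$ extends holomorphically to a neighborhood of $\mathcal B=\{w\in\mathbb C^d:\|w-w^*\|\le\delta\}$. On $\mathcal B$ we have $\|Df_i(w)-Df_i(w^*)\|\le\mu/200$.
- **(R3)** There are a map $g$, common to all records, and matrices $M_i$ of Frobenius norm at most $M$ such that
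$$\|(f_i-g)(w)-(f_i-g)(w^*)\|\le\|M_i(w-w^*)\|\quad\text{for all }w\in\mathbb R^d .$$

We assume that the core can evaluate the extensions in (R2), as it can when the gradient is given by an analytic formula. The point $w^*$ is unique: on the segment joining two candidates, $DF$ stays within $3\mu/200$ of $DF(w^*)$, so $F$ cannot vanish at both ends.

The condition numbers are

$$\Lambda=\max(L,M)/\mu,\qquad \Lambda_0=B/(\mu\delta).$$

If every $f_i$ is $L$-Lipschitz, one can take $M=L\sqrt d$. For logistic regression, $M$ is a constant.

**Contributions.** Below, $\tilde O$ hides factors polylogarithmic in $n$, $d$, $1/\sigma$, $1/\varepsilon$ and the public parameters.

1. For regular instances, we give an $\varepsilon$-secure protocol whose core evaluates $\tilde O(\Lambda^2+\Lambda_0^2)$ gradients (Theorem 1). The holders make at most $\log_2(\delta/\sigma)$ plaintext passes over their data.
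2. For strongly convex-concave losses that are analytic on a tube around $\mathbb R^d$, the core finds $u$ within the same bound (Corollary 1). Logistic regression with unit-ball features and regularization $\mu\le1$ needs $\tilde O(\mu^{-4})$ secure gradients, for every $n$ and $d$.
3. For black-box protocols in at least logarithmic dimension, we prove three lower bounds (Theorems 2–4). The core must read $\tilde\Omega(\min\{n,\Lambda^2\})$ records. If only the generator may be revealed, it must read $\Omega(\min\{n,\sigma^{-2}\})$. If the loss is only finitely smooth, it must read a number polynomial in $\min\{n,1/\varepsilon\}$.

The main tool is a sampler. From a small random subsample, it produces an almost exact Gaussian centered at the solution of the *full* dataset. The core never computes that center.

**Difference from reconstruction hardness.** Definition 1.1 covers all attacks at once. An attack on the view can be run on the simulated view instead, and its success probability changes by at most $\varepsilon$. This applies to reconstruction and membership inference alike. As with full MPC, what the final model itself reveals is not restricted.

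**Notations.** Norms are Euclidean or operator norms unless marked otherwise. For complex vectors, $z\cdot z'=\sum_jz_jz'_j$, without conjugation. The letter $C$ denotes a sufficiently large absolute constant. The security parameter is an integer $\lambda\ge\ln(8nd)$.

## 2 Related Work

### 2.1 Secure and Federated Training

Fully secure training [2, 3] processes all training records securely. Quadratic losses are an exception, because holders can precompute sufficient statistics [4]. Extending that approach through moments of degree $k$ takes about $d^k$ numbers. Generic cryptographic methods can reduce communication [5], but still apply cryptographic operations to all the data.

Federated learning with secure aggregation [6] and PrivLogit [7] compute local gradients in the clear, but show the holders the intermediate models. To our knowledge, no earlier protocol for logistic regression in general dimension combines negligible leakage with a secure cost polylogarithmic in $n$.

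### 2.2 Simulatable Intermediate Values

Aggarwal, Mishra and Pinkas [8] compute a median through public comparisons that are determined by the answer. This is the closest precedent, and our protocol is a high-dimensional counterpart of theirs. Their idea was extended to greedy algorithms in [9].

Feigenbaum et al. [10] introduced approximations that are simulatable from the exact answer. Indyk and Woodruff [11] obtained one for Euclidean distance from hidden samples and bounded unbiased estimates, and we follow that strategy. Learner-private optimization [12] has the different goal of hiding the solution itself.

### 2.3 Tools

We use the control variates of SVRG [13] and the Brownian structure of gradual noise reduction [14]. Nacu and Peres [15] linked analyticity to fast exact simulation from samples.

Estimating Taylor terms with independent batches, and choosing the order at random, are known techniques [16, 17]. Complex perturbations were used for debiasing in [18], and rejection sampling from signed kernels appears in [19]. Our estimator combines these ideas so that a single complex-weighted training run corrects the bias to all orders.

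We also use the matrix Hoeffding inequality [20, Theorem 1.3, with dilation]. For independent centered matrices $Y_1,\dots,Y_m$ with at most $d$ rows and columns and norm at most $A$,

$$\Pr\Big[\big\|\tfrac1m\textstyle\sum_jY_j\big\|\ge t\Big]\le 2d\exp\big(-mt^2/(8A^2)\big).\tag{1}$$

## 3 Proposed Protocol

A first attempt is to train on a subsample and cover the sampling error with noise. This needs a subsample of size polynomial in $1/\varepsilon$. We instead tilt the noise so that the sampling error cancels in distribution. Each published point then supplies control variates, which let the next round work at half the scale with the same number of records.

### 3.1 Weighted Problems

The core holds a starting point $u$. It also holds a matrix $J_0$, the average of $Df_i(u)$ over $\lceil C\lambda L^2/\mu^2\rceil$ random records.

Each round uses reference vectors $r_1,\dots,r_n\in\mathbb R^d$. The core knows their mean $\bar r$ and can compute $r_i$ from record $i$. For weights $p\in\mathbb C^n$ with $\sum_ip_i=1$, define

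$$F_p(w)=\bar r+\sum_ip_i\big(f_i(w)-r_i\big).$$

The uniform weights $\bar p$ give $F_{\bar p}=F$. A *batch* of size $m$ is the vector of empirical frequencies of $m$ independent uniform indices. Evaluating $F_p$ requires only the records with $p_i\neq0$.

For a noise scale $s\le\delta$, put $\rho=s/(8\sqrt\lambda)$. Let $W(p)$ be the result of $\lceil\lambda+\log_4(\delta/\rho)\rceil$ iterations of

$$w\leftarrow w-J_0^{-1}F_p(w),\tag{2}$$

started at $u$. If an operation is undefined, an arbitrary value is used.

### 3.2 The Release Procedure

The procedure $\mathrm{Release}(s,A)$ runs inside the core. The parameter $A$ bounds the spread of the vectors $f_i(w^*)-r_i$.

1. Draw batches $p^{(0)},\dots,p^{(2\lambda)}$, each of size
$$m=\Big\lceil C\lambda\Big(\frac{L^2}{\mu^2}+\frac{\lambda A^2}{\mu^2s^2}\Big)\Big\rceil .$$
2. Draw $K\ge1$ with $\Pr[K=k]=2^{-k}$, and cap it at $2\lambda$. Draw $\zeta_1,\dots,\zeta_K$ independently and uniformly from the complex unit circle. Set
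$$p^\zeta=p^{(0)}+\frac6K\sum_{j=1}^K\zeta_j\big(p^{(j)}-p^{(0)}\big),\qquad \omega=\frac{(K/3)^K}{K!}\,\overline{\zeta_1\cdots\zeta_K}.\tag{3}$$
3. Compute $z=W(p^{(0)})$ and $h=(W(p^\zeta)-z)/s$. For $\xi\in\mathbb R^d$, define
$$R(\xi)=1+\mathrm{Re}\Big[\omega\big(e^{\xi\cdot h-h\cdot h/2}-1\big)\Big].$$
Let $\tilde R$ be $R$ clipped to $[0,2]$.
4. Draw $2\lambda$ independent vectors $\xi\sim\mathcal N(0,I)$, and accept each with probability $\tilde R(\xi)/2$. Return $z+s\xi$ for the first accepted vector, or $z$ if there is none.

Unused batches are processed with weight zero, so the running time does not depend on $K$.

### 3.3 The Training Protocol

Let $0<\sigma\le\delta$, $T=1+\lfloor\log_2(\delta/\sigma)\rfloor$ and $\sigma_t=2^{T-t}\sigma$. Let $N$ be the total number of random records needed in Phases II and III.

**I. Data Sharing.**

1. Each holder permutes its records uniformly at random and secret-shares them between the servers.
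2. For each holder, the servers choose a uniformly random ordered list of $N$ distinct positions, or of all positions if there are fewer. They keep these lists from the holders and load the listed records into the core.
3. The core draws $N$ independent uniform indices in $[n]$. It replaces the $j$th distinct index that falls in a holder's block by the $j$th record loaded from that holder. With sorting networks, this takes $\tilde O(HN)$ record moves.

**II. Secret Start.** The core obtains $u$ and computes $J_0^{-1}$.

**III. Public Iterations.**

1. With all $r_i=0$, the core publishes $w_1=\mathrm{Release}(\sigma_1,B)$.
2. For $t=2,\dots,T$, let $r_i=f_i(w_{t-1})$. Each holder sums its $r_i$ in the clear and sends the sum secretly to the core. The core computes
$$y_t=\mathrm{Release}\big(\sigma_{t-1}/\sqrt3,\ 3M\sqrt\lambda\,\sigma_{t-1}\big)$$
and publishes $w_t=\tfrac14w_{t-1}+\tfrac34y_t$.

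**IV. Output.** The final model is $w_T$.

## 4 Security of the Public Iterates

We first show that the samples are hidden. We then prove the identity behind Release, analyze one round, and compose the rounds.

### 4.1 Hidden Sampling

**Proposition 1.** *Conditioned on the adversary's view of Phase I, the core's $N$ records are independent and uniform on $X$.*

*Proof.* A server sees the positions but not the permutations. The holders see the permutations but not the positions. In either case, the loaded lists are independent, uniformly random ordered subsets of the holders' records. The core's sequence is therefore distributed as independent uniform indices, relabeled by a uniform permutation of each block. Relabeling preserves that distribution. □

### 4.2 An Unbiased Estimator for Holomorphic Functions

**Proposition 2.** *Let $\|\cdot\|_*$ be a norm on $\{q\in\mathbb C^n:\sum_iq_i=0\}$, and let $\Psi$ be holomorphic on*
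$$\Omega=\Big\{p:\ \textstyle\sum_ip_i=1,\ \|p-\bar p\|_*<15\Big\}.$$
*Fix $p^{(0)}$ within distance 1 of $\bar p$. Let $p^{(1)},p^{(2)},\dots$ be i.i.d. with mean $p'$, taking finitely many values, all within distance 1 of $\bar p$. Define $p^\zeta$ and $\omega$ by (3), with $K$ uncapped. Then $|\omega|\le1/3$ and*

$$\Psi(p')=\Psi(p^{(0)})+\mathbb E\big[\omega\big(\Psi(p^\zeta)-\Psi(p^{(0)})\big)\big].$$

*Proof.* The sequence $(k/3)^k/k!$ starts at $1/3$, and its consecutive ratios are $(1+1/k)^k/3<1$. So $|\omega|\le1/3$. Also $\|p^\zeta-\bar p\|_*\le13$, so the random variable in the expectation is bounded.

Fix $K=k$ and the batches. As a function of $(\zeta_1,\dots,\zeta_k)$, $\Psi(p^\zeta)$ is holomorphic near the closed unit polydisc. Averaging against $\overline{\zeta_1\cdots\zeta_k}$ extracts the coefficient of $\zeta_1\cdots\zeta_k$, which is

$$(6/k)^k\,D^k\Psi(p^{(0)})\big[p^{(1)}-p^{(0)},\dots,p^{(k)}-p^{(0)}\big].$$

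This expression is multilinear, so averaging over the independent batches replaces each $p^{(j)}$ by $p'$. After multiplication by $2^{-k}(k/3)^k/k!$, the event $K=k$ contributes

$$\frac1{k!}D^k\Psi(p^{(0)})\big[p'-p^{(0)},\dots,p'-p^{(0)}\big].$$

These are the nonconstant Taylor coefficients of $t\mapsto\Psi(p^{(0)}+t(p'-p^{(0)}))$. That function is holomorphic for $|t|<7$, so they sum to $\Psi(p')-\Psi(p^{(0)})$. □

### 4.3 Security of One Round

Call $J_0$ *accurate* if $\|J_0-DF(w^*)\|\le\mu/100$. By (R2) and (1), this fails with probability at most $e^{-\lambda}$.

**Proposition 3.** *Let $(X,u)$ be regular, let $J_0$ be accurate, and let $s\le\delta$. Suppose that for some vector $e$, the vectors $e_i=f_i(w^*)-r_i-e$ all have norm at most $A$. Then the output of $\mathrm{Release}(s,A)$ is within total variation distance $O(e^{-\lambda})$ of $\mathcal N(w^*,s^2I)$.*

*Proof.* Write $q=p-\bar p$. Since $F(w^*)=0$ and $\sum_iq_i=0$, we have $F_p(w^*)=\sum_iq_ie_i$. Define the norm

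$$\|q\|_*=\max\Big\{\frac{\|q\|_1}2,\ \frac{200}\mu\Big\|\sum_iq_iDf_i(w^*)\Big\|,\ \frac{30}{\mu\rho}\Big\|\sum_iq_ie_i\Big\|\Big\}.$$

**Step 1: good batches.** Call a batch $p$ *good* if $\|p-\bar p\|_*\le1$. The first term of the norm is at most 1 for every batch. By (1) and the choice of $m$, a batch is bad with probability at most $e^{-2\lambda}$.

We may therefore leave $K$ uncapped and condition every batch on being good. This changes the output law by at most $4^{-\lambda}+(2\lambda+1)e^{-2\lambda}\le2e^{-\lambda}$. Let $p'$ be the conditional mean of a good batch. It is real and satisfies $\|p'-\bar p\|_*\le1$.

**Step 2: the solver.** Let $p\in\Omega$ and $w\in\mathcal B$. Then $\|p\|_1\le31$, and

$$DF_p(w)-DF(w^*)=\sum_ip_i\big(Df_i(w)-Df_i(w^*)\big)+\sum_iq_iDf_i(w^*).$$

The right side has norm at most $(31+15)\mu/200=0.23\mu$. Since $\|J_0^{-1}\|\le1/(0.99\mu)$, the map (2) has Lipschitz constant at most $0.24/0.99<1/4$ on $\mathcal B$.

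This map moves $w^*$ by at most $\|F_p(w^*)\|/(0.99\mu)\le0.51\rho$. It therefore sends $\mathcal B$ into itself. Hence $W$ is holomorphic on $\Omega$, and real when $p$ is real. Summing a geometric series gives

$$\|W(p)-w^*\|\le\rho e^{-\lambda}+\frac{3}{2\mu}\|F_p(w^*)\|\le\rho .\tag{4}$$

In particular, $\|h\|\le2\rho/s=1/(4\sqrt\lambda)$.

**Step 3: the exact identity.** For $v\in\mathbb C^d$ and $y\in\mathbb R^d$, let

$$\psi_v(y)=(2\pi s^2)^{-d/2}\exp\big(-(y-v)\cdot(y-v)/(2s^2)\big).$$

Write $E_h(\xi)=e^{\xi\cdot h-h\cdot h/2}$. At $y=z+s\xi$ we have $\psi_{z+sh}(y)=\psi_z(y)E_h(\xi)$. Apply Proposition 2 to $\Psi(p)=\psi_{W(p)}(y)$ and take real parts. For every $y$, this gives

$$\mathbb E\Big[\psi_z(y)\,R\big((y-z)/s\big)\Big]=\psi_{W(p')}(y),\tag{5}$$

where the expectation is over the batches, $K$ and the phases.

**Step 4: clipping and rejection.** Fix the batches, $K$ and the phases, and let $\xi\sim\mathcal N(0,I)$. Gaussian integration gives $\mathbb EE_h=1$ and $\mathbb E|E_h|^2=e^{\|h\|^2}$. Thus $\mathbb ER=1$.

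If $\xi\cdot\mathrm{Re}\,h\le1/2$, then $|E_h|\le e^{1/2+\|h\|^2/2}<2$, and so $R\in[0,2]$. The opposite event has probability at most $\exp(-1/(8\|h\|^2))\le e^{-2\lambda}$. On that event, $|R-\tilde R|\le|E_h|/3$. Cauchy–Schwarz now gives $\mathbb E|R-\tilde R|\le e^{-\lambda}$.

Each trial is accepted with probability at least $(1-e^{-\lambda})/2\ge0.43$. All trials therefore fail with probability at most $0.57^{2\lambda}\le e^{-\lambda}$. Given success, the output has density $\psi_z(y)\tilde R((y-z)/s)/\mathbb E\tilde R$. This is within $L^1$ distance $2e^{-\lambda}$ of the function inside the expectation in (5).

Averaging shows that the output is within $O(e^{-\lambda})$ of $\mathcal N(W(p'),s^2I)$.

**Step 5: the center.** For an unconditioned batch $p$, the vector $V=F_p(w^*)$ has mean zero, and $\mathbb E\|V\|^2\le A^2/m\le(\mu\rho)^2$. By Cauchy–Schwarz,

$$\|F_{p'}(w^*)\|=\frac{\|\mathbb E[V\mathbf 1_{\rm bad}]\|}{\Pr[\text{good}]}\le2\mu\rho e^{-\lambda}.$$

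Then (4) gives $\|W(p')-w^*\|\le4\rho e^{-\lambda}\le se^{-\lambda}$. Moving the center to $w^*$ costs at most $e^{-\lambda}$ in total variation. □

**Remarks.** The target law does not depend on the reference vectors, which affect only the required batch size. This is why the core can use full-data gradients without leaking them.

### 4.4 Security of the Whole Trajectory

**Theorem 1.** *Let $(X,u)$ be regular and $0<\sigma\le\delta$. Against a semi-honest adversary controlling one server or any set of holders, the protocol is $O(Te^{-\lambda})$-secure at scale $\sigma$, with an efficient simulator.*

*The holders make $T-1$ plaintext gradient passes. Apart from obtaining $u$, the core draws*
$$N=O\big(\lambda^3\Lambda_0^2+T\lambda^4\Lambda^2\big)$$
*records and evaluates $O((\lambda+T)N)$ gradients. It also evaluates $O(\lambda\Lambda^2)$ Jacobians, inverts one $d\times d$ matrix, and applies the inverse $O(T(\lambda+T))$ times.*

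*Proof.* By Proposition 1, we may condition on the adversary's view of Phase I. We also fix an accurate $J_0$, at a cost of $e^{-\lambda}$.

Define the *ideal trajectory* by drawing $w_1\sim\mathcal N(w^*,\sigma_1^2I)$ and $y_t\sim\mathcal N(w^*,\sigma_{t-1}^2I/3)$ independently, and setting $w_t=\frac14w_{t-1}+\frac34y_t$. Since $\frac1{16}+\frac9{16}\cdot\frac13=\frac14$, induction gives $w_t\sim\mathcal N(w^*,\sigma_t^2I)$. For $j\le t$,

$$\mathrm{Cov}(w_j,w_t)=4^{j-t}\sigma_j^2I=\sigma_t^2I.\tag{6}$$

*The real trajectory is close to the ideal one.* In round 1, Proposition 3 applies with $e=0$, by (R1). In round $t\ge2$, take $e=g(w^*)-g(w_{t-1})$. Then (R3) gives $\|e_i\|\le\|M_i(w_{t-1}-w^*)\|$.

For a standard Gaussian $\xi$, the function $\|M_i\xi\|$ is $M$-Lipschitz and has mean at most $M$. By Gaussian concentration, it exceeds $M(1+2\sqrt\lambda)$ with probability at most $e^{-2\lambda}$. We have $n\le e^\lambda$ and $1+2\sqrt\lambda\le3\sqrt\lambda$. So when the past has the ideal law, the hypothesis of Proposition 3 fails with probability at most $e^{-\lambda}$.

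Consider the hybrids whose first $t$ rounds are ideal and whose later rounds are real. Consecutive hybrids differ by $O(e^{-\lambda})$. The real and ideal trajectories therefore differ by $O(Te^{-\lambda})$.

*The ideal trajectory is simulatable.* Given $Y$, the simulator sets $w_T=Y$ and works backward:

$$w_{t-1}=w_t+\sqrt3\,\sigma_t\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I)\text{ independent}.$$

If $Y\sim\mathcal N(w^*,\sigma^2I)$, this sequence is jointly Gaussian with mean $w^*$ and covariances (6). It therefore has exactly the ideal law. The rest of the view consists of the adversary's records and coins, uniformly random shares and positions, and messages computed from these and the public iterates. The simulator generates these directly.

*Cost.* Since $\sigma_1>\delta/2$, the batch size is $O(\lambda\Lambda^2+\lambda^2\Lambda_0^2)$ in round 1 and $O(\lambda^3\Lambda^2)$ afterward. Each round uses $2\lambda+1$ batches and two runs of (2), each of length $O(\lambda+T)$. □

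**Remarks.**

*Nonconvex losses.* The proof uses no convexity. The core may obtain $u$ by running any training algorithm on additional random records. The ideal functionality then draws $u$ in the same way and outputs the nearby full-data equilibrium plus noise. The error grows by the probability that $(X,u)$ is not regular.

*Collusion.* Only Proposition 1 needs the server and the holders to be separate. To tolerate their collusion, the core can shuffle all records once. This takes $\tilde O(n)$ record moves and no further gradients.

*Finite precision.* The core can publish its iterates rounded to a grid of mesh $\sigma e^{-\lambda}/d$. The effect on $\|e_i\|$ fits in the slack between $1+2\sqrt\lambda$ and $3\sqrt\lambda$. The simulator first spreads the rounded output uniformly over its cell, which costs $O(e^{-\lambda})$. Numerical errors do not build up in the contraction (2), and they change a published value only near a cell boundary or an acceptance threshold. Words of length $O(\lambda+T)$, plus logarithms of the parameters, are therefore enough. The resulting circuit can be evaluated with Beaver triples [21].

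### 4.5 Strongly Convex-Concave Losses

**Corollary 1.** *Suppose that the average loss is $\mu$-strongly convex in $\theta_G$ and $\mu$-strongly concave in $\theta_D$. Suppose that each $f_i$ extends holomorphically to $\{\|\mathrm{Im}\,w\|<\nu\}$, with $\|Df_i\|\le L$ there. Let $\|f_i(w^*)\|\le B$ and $\|w^*\|\le\Gamma$, with all these bounds public.*

*Then Theorem 1 holds with $\delta=\mu\nu/(400L)$ and $M=L\sqrt d$, or any $M$ satisfying (R3), without a given starting point. Finding $u$ takes $O\big(\lambda(\Lambda^2+\Lambda_0^2)\log(2+\Gamma/\delta)\big)$ further records and gradients.*

*Proof.* The assumptions give $\langle F(w)-F(w'),w-w'\rangle\ge\mu\|w-w'\|^2$, and hence (R1). The Schwarz lemma on complex lines through $w^*$ gives $\|Df_i(w)-Df_i(w^*)\|\le2L\|w-w^*\|/\nu$, and hence (R2). Condition (R3) holds with $g=0$ and $M_i=LI$.

To find $u$, start at $u_0=0$ and iterate $u_{k+1}=u_k-\eta f_i(u_k)$ with a fresh uniform $i$, where
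$$\eta=\min\{\mu/(2L^2),\ \mu\delta^2/(400B^2)\}.$$
Since $\|f_i(w)\|^2\le2L^2\|w-w^*\|^2+2B^2$,

$$\mathbb E\|u_{k+1}-w^*\|^2\le(1-\eta\mu)\,\mathbb E\|u_k-w^*\|^2+2\eta^2B^2 .$$

After $O((\eta\mu)^{-1}\log(2+\Gamma/\delta))$ steps, the mean squared error is at most $\delta^2/100$. The result is then within $\delta/3$ of $w^*$ with probability at least $0.91$.

Run $C\lambda$ independent copies, and choose one that lies within $2\delta/3$ of more than half of them. Except with probability $e^{-\lambda}$, more than half are within $\delta/3$ of $w^*$. In that case a choice exists, and every choice is within $\delta$ of $w^*$. □

**Remarks.** For logistic regression, absorb the label into $x$ and let $\ell=\ln(1+e^{-x\cdot w})+\frac\mu2\|w\|^2$, with $\|x\|\le1$ and $\mu\le1$. The Jacobian is $\mu I+xx^\top/(4\cosh^2(x\cdot w/2))$. We can take $\nu=\pi/2$, $L=3/2$, $B=2$ and $\Gamma=1/\mu$. With $g(w)=\mu w$ and $M_i=x_i^\top/4$, we get $M=1/4$. Hence $\Lambda=O(\mu^{-1})$ and $\Lambda_0=O(\mu^{-2})$, which gives the bound $\tilde O(\mu^{-4})$.

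## 5 Lower Bounds

This section answers three questions.

1. Can the dependence on $\Lambda$ be improved? (Section 5.2)
2. Can the discriminator be kept secret at the same cost? (Section 5.3)
3. Can analyticity be weakened to finite smoothness? (Section 5.4)

### 5.1 Query Protocols and a Hard Family

In an *$(m,T)$ query protocol*, the core receives $u$ and reads at most $m$ records, secretly and adaptively. It publishes $T\ge2$ points $w_1,\dots,w_T$. After each one, it secretly learns $f_i(w_t)$ for all $i$. Its computation is unlimited. Our protocol has this form with $m=N$.

The protocol is *accurate* on a class of instances if $\|w_T-w^*\|\le1$ with probability at least $0.99$ on each. It is *$\varepsilon$-simulatable* if, for one randomized map $\mathrm{Sim}$, the published sequence is within $\varepsilon$ of $\mathrm{Sim}(w^*)$ on every instance. Here the simulator receives the exact solution, so this is weaker than Definition 1.1. Throughout this section, $\varepsilon\le1/10$ and $d\ge C\ln T$.

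Fix a smooth function $\chi$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. For $a\in\mathbb R^d$ and a unit vector $v$, give record $i$ the loss

$$\ell_i(w)=\tfrac12\|w-a\|^2-b_i\,\chi(\|w-a\|)\,\langle v,w-a\rangle ,\tag{7}$$

and let $u=a$. The function multiplying the label $b_i$ has Hessian norm at most an absolute constant $C_0\ge1$. Put $c_0=1/(100C_0)$.

If the mean label satisfies $|\bar b|\le2c_0$, the average loss is strongly convex and $w^*=a+\bar bv$. If also $|b_i|\le\beta$ for all $i$, the instance is regular with

$$\mu=L=\delta=1,\qquad B=2\beta,\qquad M=C_0\beta\sqrt d.\tag{8}$$

Call a published point a *hit* if it is within distance 3 of $a$. Before the first hit, all answers equal $w_t-a$. The first hit thus depends on the labels only through those that the core has read.

For a parameter $\tau$, the *test* accepts if there is a hit and the first hit $Z$ satisfies $\langle Z-a,v\rangle>\tau/2$. From now on, $a\sim\mathcal N(0,I)$ and $v$ is independent and uniform on the sphere. Let $\Phi(y)$ be the probability that the test accepts $\mathrm{Sim}(a+yv)$.

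**Proposition 4.** *Let $512\ln(200T)/d\le\tau^2\le c_0^2$. Consider an accurate, $\varepsilon$-simulatable protocol on a class in which every point of $\mathbb R^d$ occurs as a solution. Then $\Phi(y)\le0.02$ for $|y|\le\tau/8$, and $\Phi(y)\ge0.87$ for $|y-\tau|\le\tau/8$.*

*Proof.* Put $w=a+yv$. The pair $(v,w)$ is within total variation distance $|y|/2\le0.01$ of the independent pair $(v,a)$.

Suppose first that $v$ is independent of $w$, and hence of the simulated points. For each fixed $z$, we have $\Pr[|\langle z,v\rangle|>t\|z\|]\le2e^{-dt^2/2}$. Take $t=\tau/16$ and a union bound. With probability at least $0.99$, every simulated point within distance 4 of $w$ satisfies $|\langle w_t-w,v\rangle|\le\tau/4$.

For the actual pair $(v,w)$, this event has probability at least $0.98$. On it, every hit $Z$ satisfies $|\langle Z-a,v\rangle-y|\le\tau/4$. Finally, the last simulated point is a hit with probability at least $0.99-\varepsilon\ge0.89$. Both bounds follow. □

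We also use a standard testing bound. Suppose a procedure reads at most $m$ i.i.d. labels in $\{\pm\beta\}$. If its acceptance probabilities under the means $0$ and $\tau\le\beta$ differ by at least $0.6$, then

$$m\ge0.7\,\beta^2/\tau^2 .\tag{9}$$

This follows from Pinsker's inequality, since each label contributes relative entropy at most $\tau^2/\beta^2$.

### 5.2 The Dependence on the Condition Number

**Theorem 2.** *An accurate, $\varepsilon$-simulatable query protocol for the regular instances with parameters (8) must have*
$$m+1=\Omega\big(\min\{n,\ \Lambda^2/\ln T\}\big).$$

*Proof.* Take $\tau^2=512\ln(200T)/d$ and $\beta'=\min\{\beta,\tau\sqrt n/100\}$. If $\beta'<\tau$, the claimed bound is a constant and there is nothing to prove.

Otherwise, draw i.i.d. labels in $\{\pm\beta'\}$ with mean either $0$ or $\tau$. By Chebyshev's inequality, $\bar b$ is within $\tau/8$ of its mean with probability at least $0.99$. By Proposition 4, the test accepts the real execution with probability at most $0.13$ in the first case and at least $0.76$ in the second.

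The test's outcome can be computed from $a$, $v$, the core's coins and at most $m$ labels. So (9) gives $m\ge0.7\beta'^2/\tau^2$. Since $\Lambda=\max\{1,C_0\beta\sqrt d\}$, the claim follows. □

**Remarks.** Here $\Lambda_0\le2\Lambda$, so Theorem 1 is tight on this class up to logarithmic factors. The cost is due to security alone: publishing $a$ would solve (7) without reading any record.

### 5.3 Keeping the Discriminator Secret

**Theorem 3.** *Consider the regular minimax instances with parameters (8), $\beta=1$ and $\theta_G\in\mathbb R$. Suppose a query protocol outputs $\theta_G^*$ to within $\sigma$ with probability at least $0.99$, and its published points are $\varepsilon$-simulatable from $\theta_G^*$ alone. Then*
$$m+1=\Omega\big(\min\{n,\sigma^{-2}\}\big).$$

*Proof.* Put $\tau=\max\{4\sigma,100/\sqrt n\}$. We may assume $\tau\le c_0$. Draw $a\sim\mathcal N(0,I_{d-1})$, let $u=(0,a)$, and use the losses

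$$\tfrac12\theta_G^2-\tfrac12\|\theta_D-a\|^2-b_i\,\chi(\|w-u\|)\,\theta_G .$$

Draw i.i.d. labels in $\{\pm1\}$ with mean $0$ or $\tau$. With probability at least $0.99$, $\bar b$ is within $\tau/8$ of its mean. The instance is then regular, with equilibrium $(\bar b,a)$.

The simulated points are independent of $a$. Since $d\ge C\ln T$, the probability that any of them is within distance 3 of $u$ is at most $T2^{-d}\le0.01$. For the real points, this probability is at most $0.11$. Outside that event, all answers equal $w_t-u$.

Run the protocol with these answers and compare its output with $\tau/2$. This identifies the mean with probability at least $0.87$ while reading at most $m$ labels. Now apply (9). □

**Remarks.** This is tight up to logarithmic factors. The core can either read everything, or call $\mathrm{Release}(\sigma,B)$ once and publish only the generator coordinates.

Releasing the discriminator sometimes reveals nothing new. In a GAN with public latent vectors, the generator's stationarity equation involves no real samples. If that equation determines $\theta_D^*$ from $\theta_G^*$, then the view in Theorem 1 is simulatable from the exact generator alone.

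### 5.4 Finite Smoothness

**Theorem 4.** *Fix $k\ge1$ and let $n$ be even. There is a class of $\frac12$-strongly convex losses whose gradients are $\frac32$-Lipschitz and have Lipschitz derivatives up to order $k-1$, on which every accurate, $\varepsilon$-simulatable query protocol has*
$$m+1=\Omega_k\big(\min\{\sqrt n,\ \varepsilon^{-1/(2k)}\}\big).$$

*Proof.* We use the polynomial method [22]. We may assume $1\le m\le\sqrt n/2$. Let $\tau=c_0$ and $\beta=\tau/8$. For $|\alpha|\le\tau$ and $j\in\{0,1\}$, take (7) with $b_i=\alpha+\beta s_i$, where $s_i=\pm1$. From each loss, subtract

$$\frac{j\gamma}{k+1}\,\chi(\|w-a\|)\,\big(\langle v,w-a\rangle-\alpha\big)_+^{k+1}.$$

For a sufficiently small constant $0<\gamma\le1/2$ depending on $k$, these losses have the stated properties. The solution is $a+yv$, where

$$y-\alpha=\beta\bar s+j\gamma(y-\alpha)_+^k .$$

If $\bar s\le0$, both values of $j$ give $y=\alpha+\beta\bar s$. If $\bar s>0$, then $j=1$ increases $y$ by an amount $\Delta\in[\gamma(\beta\bar s)^k,\ \beta\bar s]$ that does not depend on $\alpha$.

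Arrange the signs uniformly at random, subject to a given mean $\bar s$. The test on the real execution is a randomized decision tree of depth at most $m$ in the signs. By symmetrization, its acceptance probability is a polynomial $Q_{\alpha,j}(\bar s)$ of degree at most $m$. Simulatability gives $|Q_{\alpha,j}(\bar s)-\Phi(y)|\le\varepsilon$.

Hence $P=Q_{\alpha,1}-Q_{\alpha,0}$ satisfies $|P|\le2\varepsilon$ on a grid of spacing $2/n$ in $[-1,0]$. Markov's polynomial inequality states that $|P'|\le2m^2\max|P|$ on this interval. Since $2m^2/n\le1/2$, it follows that $|P|\le4\varepsilon$ on all of $[-1,0]$.

The extremal growth property of Chebyshev polynomials now gives, for $x>0$,
$$|P(x)|\le4\varepsilon\cosh\big(m\,\mathrm{arccosh}(1+2x)\big)\le4\varepsilon e^{2m\sqrt x}.$$
Choose an attainable mean $x\in[1/(2m^2),1/m^2]$. Then $|P(x)|\le30\varepsilon$, and therefore

$$|\Phi(\alpha+\beta x+\Delta)-\Phi(\alpha+\beta x)|\le32\varepsilon\qquad\text{for all }|\alpha|\le\tau .$$

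Sum this over $\alpha=l\Delta-\beta x$ for integers $0\le l<\lceil\tau/\Delta\rceil$. Since $\Delta\le\tau/8$, Proposition 4 gives

$$0.85\le32\varepsilon\lceil\tau/\Delta\rceil=O_k(\varepsilon m^{2k}).\qquad\square$$

## 6 Conclusion

For regular analytic instances, every full-data gradient can be computed in the clear at a public point, with negligible leakage beyond the final model. The number of gradients left inside MPC is governed by the conditioning and depends only polylogarithmically on the dataset size. For black-box protocols, the $\Lambda^2$ term is necessary, finite smoothness does not suffice, and a secret discriminator can force linear cost.

**Limitations.** The parties are semi-honest, and the holders must stay online. The saving appears only when $n$ exceeds the bound in Theorem 1, whose constants and powers of $\lambda$ we have not optimized. The protocol has not been implemented. It does not cover ReLU networks or degenerate equilibria, so it does not apply directly to the architectures tested in [1]. For nonconvex losses, we do not prove that a suitable starting point can be found.

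**Future work.** It remains open to obtain security against malicious parties, and to determine whether the $\Lambda_0^2$ term can be reduced for generalized linear models.
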